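# The Long-Horizon Error of a Time-Invariant Mechanistic Emulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanistic emulator replaces the non-linear part of a dynamic model by white noise. The actual non-linearity is deterministic and persistent, so its effect might pile up over a long time series. In this paper, the worst-case error of the emulator is compared with the smallest error that any method can guarantee from the same runs, for non-linearities whose root mean square, in units of the noise, is bounded on every time step. The matrices of the linear model and the coupling are assumed constant, the time points equidistant and the initial state known. No stability or observability is assumed.

For $n$ runs and $m$ states, the ratio of the two errors is $\mathcal O(nm\log(2nm))$, whatever the number $N$ of time points. For $m\ge4$, suitable mechanisms and couplings attain this order. More precisely, the largest ratio among emulators with $nm\le D$ is determined, up to absolute constants, for all $D$ and $N$. A single change of the matrices in time can raise the ratio to order $\sqrt N$.

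A cascade of four reservoirs shows that the error can grow exponentially if the noise is not integrated between time points.

## 1 Introduction

Emulators are most useful where a slow simulator has to produce long time series many times over, as in the calibration of a rainfall–runoff model. A *mechanistic* emulator linearizes the model, represents the remainder by noise, and conditions coupled replicas of the linear system on $n$ stored runs. The construction is due to Reichert et al. [13]. Albert [1] integrated the noise between the $N$ time points and reduced the cost of an emulation to $\mathcal O(Nn)$ products of $m\times m$ matrices. He suggested that the integration might also improve the accuracy. Time-invariant versions have since been applied to urban drainage [5].

The cost therefore permits long time series. I ask whether the error does too. White noise averages out, whereas a non-linearity may push in the same direction for the whole record. How much is lost by treating the one as the other?

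If the total energy of the non-linearity is bounded, nothing is lost, because the conditional mean is then a minimax estimator [7, 10]. For a persistent non-linearity, this argument loses a factor $\sqrt N$. Exponential forgetting [2, 6] removes that factor for a fixed non-degenerate system. Its constants depend on the conditioning of the problem, which can be very poor for strongly coupled replicas. Matasov [11] bounds the non-optimality of least-squares estimators under bounded disturbances by quantities computed for the problem at hand.

Bounds that depend only on a dimension are known in two related settings. Shadrin [14] proved one for the maximum norm of the orthogonal projection onto polynomial splines. Closer to the present work, Boyd and Doyle [4] showed that the peak gain of a stable time-invariant filter with $D$ states is at most $2D+1$ times its energy gain. The weights of an emulator, however, are not those of a time-invariant filter, since the record has a beginning and an end.

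The purpose of this paper is to determine the largest possible loss for constant matrices, equidistant time points and a known initial state. For emulators with $nm\le D$, where $D\ge2$, it has the following order.

| Number of time points | Largest ratio to the minimax error |
|---|---|
| $N\le D$ | $\sqrt N$ |
| $D\le N\le D^2$ | $\sqrt D\,(1+\log(N/D))^{3/2}$ |
| $D^2\le N\le e^D$ | $\sqrt{D\log N}\,\log D$ |
| $N\ge e^D$ | $D\log D$ |

Thus the loss saturates, uniformly over all mechanisms, but at a level one logarithm above the Boyd–Doyle bound. The upper bound combines their Hankel matrix argument with the wandering subspace of a shift [8], which also underlies the displacement formulas of [9]. The lower bound combines their idea of widely separated time scales with a variant of Fejér's example of large partial sums [16].

The result is then applied to a reservoir cascade, where it gives a precise sense to Albert's suggestion.

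## 2 A Generic Error Bound

Consider a simulator $\dot\xi=f(\xi,x,t)$ with $\xi\in\mathbb R^m$ and a known initial state. Let $x^1,\dots,x^n$ be the parameters of the stored runs and $x^0$ those of the run to be emulated. Write the $n+1$ solutions as

$$
\dot\xi^\alpha=A^\alpha\xi^\alpha+b^\alpha(t)+Cu^\alpha,\qquad
u^\alpha=\sum_{\beta=0}^nR^{\alpha\beta}\eta^\beta,\qquad
y_i^\alpha=H^\alpha\xi^\alpha(t_i), \tag{1}
$$

where $t_i=i\Delta$ and $i=1,\dots,N$. The matrices are constant, and the coupling $K=RR^T$ has unit diagonal. The known forcing $b^\alpha$ may vary in time.

If $C$ and $R$ are invertible, (1) defines $\eta$, the non-linearity in units of the noise. Otherwise, I assume that the non-linearity has this form. After subtracting the solution with $\eta=0$, one may take $b^\alpha=0$ and $\xi^\alpha(0)=0$.

The stored outputs are then $y=G\eta$, for a linear map $G$ on $L^2$. A given component of a given $y_i^0$ is a linear functional $\langle\ell,\eta\rangle$. The *emulator* treats $\eta$ as standard white noise and returns the conditional mean $\langle\ell,G^*(GG^*)^+y\rangle$, where $+$ denotes the pseudo-inverse. Its error is

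$$
\langle\ell,Q\eta\rangle,\qquad Q=\text{orthogonal projection onto }\mathcal N:=\ker G. \tag{2}
$$

Call $\eta$ *admissible* if

$$
\|\eta\|_\infty:=\max_{0\le j<N}\Big(\frac1\Delta\int_{t_j}^{t_{j+1}}|\eta|^2dt\Big)^{1/2}\le1 .
$$

This includes every $\eta$ with $|\eta(t)|\le1$. Let $\mathsf e$ be the largest error of the emulator over admissible $\eta$. Let $\mathsf e_*$ be the infimum of the same quantity over all functions of the data, linear or not. Finally, let $\Lambda(D,N)$ be the smallest constant such that $\mathsf e\le\Lambda\,\mathsf e_*$ for all systems (1) with $nm\le D$ and all emulated values. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

**Theorem.** *With $L=1+\log(N/D)$,*

$$
\Lambda(D,N)\asymp
\begin{cases}
\sqrt N,&N\le D,\\[2pt]
\sqrt{D\min(L,D)}\;\min(L,\,1+\log D),&N\ge D.
\end{cases} \tag{3}
$$

*For every $N$,*

$$
\Lambda(D,N)\le1+8D\big(4+\log(2D+1)\big). \tag{4}
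$$

*For every $n\ge1$ and $m\ge4$, some system (1) has $\mathsf e/\mathsf e_*\gtrsim nm\log(nm)$ for a suitable $N$. The lower bounds hold even with scalar outputs, Hurwitz matrices $A^\alpha$, and invertible $C$ and $R$.*

**Upper bound.** For $\eta\in\mathcal N$, no method can distinguish $\eta$ from $-\eta$. Hence $|\langle\ell,\eta\rangle|\le\mathsf e_*\|\eta\|_\infty$ on $\mathcal N$, and (2) gives

$$
\mathsf e\le\|Q\|_{\infty\to\infty}\,\mathsf e_*\le\sqrt N\,\mathsf e_*. \tag{5}
$$

The second inequality holds because $Q$ is a contraction in $L^2$. If the stored runs are fully observed, $Q$ acts on each time step separately and $\mathsf e=\mathsf e_*$. Any loss is thus due to hidden states.

Let $\eta_j$ be the restriction of $\eta$ to the $j$th step, regarded as an element of the Hilbert space $U=L^2([0,\Delta];\mathbb R^{(n+1)m})$. Stacking the stored runs gives a recursion with at most $D$ states,

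$$
\xi_{j+1}=h\xi_j+B\eta_j,\qquad y_{j+1}=H\xi_{j+1},\qquad \xi_0=0. \tag{6}
$$

I regard $\mathcal N$ as a subspace of $\ell^2(\mathbb N_0;U)$, with no condition on the entries $j\ge N$.

Fix $0\le i<N$ and a unit vector $v\in U$. Let $\gamma$ be the image under $Q$ of the sequence that has $v$ in position $i$ and zeros elsewhere. It vanishes for $j\ge N$, and $\sum_j|\gamma_j|^2\le1$. Since $Q$ is self-adjoint, $\|Q\|_{\infty\to\infty}$ is the supremum of $\sum_j|\gamma_j|$ over $i$ and $v$.

The first ingredient is a *rank bound*. Call a sequence in $U^k$ a *loop* if, started from the state $0$, it produces zero outputs and returns to $0$. Let $\mathcal E_k$ consist of the sequences that produce zero outputs from some initial state and are orthogonal to all loops. The corresponding pairs of initial state and sequence form a vector space. If such a pair has initial and final state $0$, its sequence is a loop orthogonal to itself. Therefore

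$$
\dim\mathcal E_k\le2D. \tag{7}
$$

A loop placed at any position and extended by zeros lies in $\mathcal N$. It is orthogonal to $\gamma$ if it avoids position $i$. Consequently, every window of $\gamma$ of length $k$ inside $[0,i-1]$ or $[i+1,N-1]$ belongs to $\mathcal E_k$.

The second ingredient is a bound on the *generating function* $\gamma(z)=\sum_j\gamma_jz^j$ for $|z|=1$. Let $Z$ denote the delay by one step. Since (6) is time-invariant and starts at $0$, one has $Z\mathcal N\subset\mathcal N$. With $\mathcal W=\mathcal N\ominus Z\mathcal N$, this gives the orthogonal decomposition

$$
\mathcal N=\mathcal W\oplus Z\mathcal W\oplus Z^2\mathcal W\oplus\cdots .
$$

Elements of $\mathcal W$ vanish for $j>N$, because sequences supported there belong to $Z\mathcal N$. Let $\Theta_j:\mathcal W\to U$ be evaluation at $j$, and set $\Theta(z)=\sum_{j=0}^N\Theta_jz^j$. Orthogonality of the spaces $Z^k\mathcal W$ means that $\Theta(z)^*\Theta(z)=1$. Projecting onto these spaces one at a time gives

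$$
\gamma(z)=\Theta(z)\sum_{k=0}^iz^k\,\Theta_{i-k}^*v,
\qquad
|\gamma(z)|=\Big|\sum_{j=0}^iF_jz^{-j}\Big|,
\qquad F_j:=\Theta_j^*v .
$$

Thus $|\gamma(z)|$ is the norm of a partial sum of the function $\Theta(z)^*v$, which is bounded by $1$. By the theorem of M. Riesz [16], partial sum operators on $L^p$ of the circle have norm $\lesssim p$ for $p\ge2$. The same holds for functions with values in a Hilbert space. With normalized measure on the circle,

$$
\|\gamma\|_{L^p}\lesssim p\qquad(p\ge2). \tag{8}
$$

I also need a uniform bound. Loops placed at positions $\ge1$ lie in $Z\mathcal N$. Hence the windows inside $[1,N-1]$ of every element of $\mathcal W$ belong to the spaces $\mathcal E_k$. For $0<j<N$ and $k=\min(j,N-j)$, consider the block Hankel matrix

$$
\big[\Theta_{j-k+1+a+b}\big]_{a,b=0}^{k-1}.
$$

By (7), its rank is at most $2D$. Its norm is at most $1$ because, with the columns reversed, it is a compression of multiplication by $\Theta$. Its trace norm is therefore at most $2D$. The trace norm dominates the sum of the norms of any blocks that lie in distinct rows and columns. The antidiagonal consists of $k$ copies of $\Theta_j$, so

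$$
|F_j|\le\frac{2D}{\min(j,N-j)}. \tag{9}
$$

Suppose that $1\le i\le N/2$, and set $w=\lceil i/(2D)\rceil$. Replace the sharp cut at $i$ by the trapezoidal weights

$$
w^{-1}\,\mathbf 1_{[0,\,i+w-1]}*\mathbf 1_{[1-w,\,0]},
$$

which equal $1$ on $[0,i]$. Their kernel is a product of two Dirichlet kernels divided by $w$. Its $L^1$ norm is at most

$$
\int_0^1\min\Big(i+w,\frac1s\Big)\min\Big(1,\frac1{ws}\Big)ds\le2+\log(2D+1).
$$

The added indices $i<j<i+w$ have total weight $(w-1)/2\le i/(4D)$. They satisfy $|F_j|\le4D/i$ by (9), so they contribute at most $1$. The case $i=0$ is trivial. For $i>N/2$, apply the same argument to the complementary sum, with the indices reversed, at the cost of one more unit. In all cases,

$$
\|\gamma\|_{L^\infty}\le4+\log(2D+1). \tag{10}
$$

To combine the two ingredients, let $\Gamma=[\gamma_{j+a+b}]_{a,b=0}^{k-1}$ be a Hankel matrix whose indices all lie in $[0,i-1]$ or all lie in $[i+1,N-1]$. Its rank is at most $2D$. Choose an orthonormal basis $x_\nu$ of $(\ker\Gamma)^\perp$, and set $\varpi(z)=\sum_\nu|x_\nu(1/z)|^2$, where $x_\nu(z)$ is the generating function of $x_\nu$. Then $\int\varpi\le2D$, and $\varpi\le N$ by Bessel's inequality. The entries of $\Gamma x_\nu$ are Fourier coefficients of $\gamma(z)x_\nu(1/z)$. Hölder's inequality thus gives, for $1\le p\le\infty$,

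$$
\|\Gamma\|_{\rm HS}^2\le\int|\gamma|^2\varpi\le2D\Big(\frac N{2D}\Big)^{1/p}\|\gamma\|_{L^{2p}}^2 .
$$

Write the infimum of the right-hand side as $2DY^2$. By (10), $Y\le4+\log(2D+1)$. For $N\ge D$, the choice $p=L$ and (8) also give $Y\lesssim L$.

Let $[a,b]$ be one of the two intervals. The trace norm of $\Gamma$ is at most $\sqrt{2D}\,\|\Gamma\|_{\rm HS}\le2DY$. The diagonals of the largest Hankel matrices starting at $a$ and at $a+1$ cover $[a,b]$. Hence

$$
\sum_{j=a}^b|\gamma_j|\le4DY. \tag{11}
$$

Adding both intervals and $|\gamma_i|\le1$ proves (4).

For the other bound, let $N\ge D$. Drop one entry, if necessary, to make $b-a$ even. The largest Hankel matrix then contains $\gamma_j$ exactly $1+\min(j-a,b-j)$ times, so

$$
\sum_{j=a}^b\big(D+\min(j-a,b-j)\big)|\gamma_j|^2\le D+2DY^2 .
$$

The reciprocals of these weights have sum $\lesssim L$. By Cauchy–Schwarz, $\sum_{j=a}^b|\gamma_j|\lesssim(1+Y)\sqrt{DL}$. Together with (5) and (11), this proves the upper bound in (3).

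**Lower bound.** Fix integers $S\ge4$, $r\ge1$ and $2\le q\le M:=2^S$. I show that, if $S$ is at least an absolute constant $S_0$, then for every $N\ge rM^{15}$ there is a system with

$$
n=1,\qquad m=2q+4Sr+2,\qquad \mathsf e\gtrsim S\sqrt r\,\log q,\qquad \mathsf e_*\le2. \tag{12}
$$

For a function $g$ on $[0,\infty)$, let $\hat g$ denote its Laplace transform and $T_g$ convolution with $g$ on $L^2(0,\infty)$.

The construction uses two filters. The *fast filter* has a bounded frequency response but a large step response. Set

$$
g(t)=e^{-t}\sum_{j=1}^q(-1)^{j+1}\sin jt .
$$

Then $2\mathrm i\,\hat g(\mathrm i\omega)$ is the difference of two alternating sums of the values $1/(1+\mathrm i(\omega\mp j))$. The function $1/(1+\mathrm is)$ has modulus at most $1$ and total variation $\pi$, so $|\hat g(\mathrm i\omega)|\le\pi+1$. On the other hand,

$$
\int_0^\pi g\,dt=\sum_{j=1}^q\big((-1)^{j+1}+e^{-\pi}\big)\frac j{1+j^2}\ge\frac1{10}+\frac{e^{-\pi}}2\log q .
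$$

Let $\lambda(t)=M^2e^{-M^2(\pi-t)}$ on $[0,\pi]$ and $\lambda=0$ elsewhere. The function $\chi=T_g^*\lambda$ is supported in $[0,\pi]$ and bounded by $q$. Since $|g|\le q$, its integral differs from $\int_0^\pi g$ by at most $q/M^2<1/10$. Thus

$$
\mu:=\int\chi\,dt\gtrsim\log q. \tag{13}
$$

The *slow filter* has a bounded frequency response but a large $L^1$ norm. With independent random signs $\epsilon_{jk}$, set

$$
\beta(t)=\sum_{k=1}^S\sum_{j=r+1}^{2r}\epsilon_{jk}\,\delta_k\psi_j(\delta_kt),\qquad
\psi_j(t)=\frac1j\frac d{dt}\big(te^{-t}\sin jt\big),\qquad
\delta_k=\frac{2^{-k}}{rM^2}.
$$

From $\hat\psi_j(s)=2s(s+1)/((s+1)^2+j^2)^2$ one finds, for $\omega>0$,

$$
\sum_{j=r+1}^{2r}|\hat\psi_j(\mathrm i\omega)|
\le\sum_{j=r+1}^{2r}\frac{2\omega}{(\omega+j)(1+(\omega-j)^2)}
\lesssim\min\Big(\frac\omega r,\frac r\omega\Big).
$$

Summing over the dyadic scales gives $|\hat\beta(\mathrm i\omega)|\lesssim1$ for every choice of signs. Moreover, $\psi_j(0)=0$ and $|\psi_j|+|\psi_j'|/j\lesssim e^{-t/2}$. Using the orthogonality of the signs,

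$$
\sup|\beta|\lesssim M^{-2},\qquad
\mathbb E\|\beta'\|_2\lesssim M^{-3},\qquad
\mathbb E\|t\beta\|_2\lesssim rM^{3/2}. \tag{14}
$$

The interval $I=[2rM^2,2rM^3]$ is the union of the intervals $[1/\delta_k,2/\delta_k]$. On the $k$th of them, apply Khintchine's inequality and keep only the terms of scale $k$. The integrals $\int_1^2|\psi_j|$ are positive and have a positive limit, so

$$
\mathbb E\int_I|\beta|\,dt\gtrsim S\int_1^2\Big(\sum_j\psi_j^2\Big)^{1/2}dt\gtrsim S\sqrt r. \tag{15}
$$

Now set $\theta=c(g+\beta)$, where the absolute constant $c>0$ ensures $|\hat\theta(\mathrm i\omega)|\le1/2$. Define

$$
\rho=T_\theta T_\theta^*\lambda,\qquad \rho_0=c^2(g*\chi+\mu\beta).
$$

Their difference is $c^2(\beta*\chi-\mu\beta)+c\,T_\theta T_\beta^*\lambda$. The first term has norm $\lesssim q\|\beta'\|_2$. The function $T_\beta^*\lambda$ is supported in $[0,\pi]$ and bounded by $\sup|\beta|$. By (14),

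$$
\mathbb E\|\rho-\rho_0\|_2\lesssim M^{-2}. \tag{16}
$$

Next, I build a *mechanism* whose error is governed by $\rho$. Write $\hat\theta=P/\Pi$, where $\Pi$ is a real Hurwitz polynomial of degree $2q+4Sr$ and $P$ has lower degree. Spectral factorization gives a real Hurwitz polynomial $\Pi_1$ of the same degree with $|\Pi_1|^2=|\Pi|^2-|P|^2$ on the imaginary axis. Let $T$ be the causal filter with transfer function $P/\Pi_1$, and $O$ the one with transfer function $\Pi_1/\Pi$. Then $TO=T_\theta$ and $1+T^*T=(O^{-1})^*O^{-1}$. Hence

$$
(1+TT^*)^{-1}=1-T(1+T^*T)^{-1}T^*=1-T_\theta T_\theta^*. \tag{17}
$$

Take $C=\operatorname{diag}(1,1,0,\dots,0)$ and drive both replicas by the same noise $u=(u_1,u_2)$. In the stored run, let $\dot\xi_1=u_1$ and $\dot\xi_2=u_2$, and let the other states realize $T\xi_1$. Its output is

$$
\xi_2-T\xi_1=\int_0^tVu\,dt',\qquad Vu:=u_2-Tu_1,\qquad\|V\|\le2 .
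$$

In the emulated run, let $A^0$ be $-M^2$ times the identity, and emulate the output $M^2\xi_2$ at time $\pi$. Then $\ell=(0,\lambda)$.

Let $Q_\infty$ be the projection onto $\ker V$, which corresponds to observing the stored run at all times. By (17),

$$
Q_\infty\ell=\ell-V^*(\lambda-\rho),
$$

whose second component is $\rho$.

It remains to *sample*. Take $\Delta=\pi M^{-10}$, so that $\pi$ is a time point and $t_N\ge rM^5$. The space $\mathcal N^\perp$ is the image under $V^*$ of the space $\mathcal S$ of functions that are constant on each step and vanish after $t_N$. It is contained in $(\ker V)^\perp$, so

$$
\|Q\ell-Q_\infty\ell\|_2\le2\operatorname{dist}(\lambda-\rho,\mathcal S).
$$

This distance has expectation $\lesssim M^{-2}$. To see this, replace $\rho$ by $\rho_0$ using (16). The functions $\lambda$ and $g*\chi$ have total variation $\lesssim M^3$, so they differ from their step averages by $\lesssim M^3\sqrt\Delta\lesssim M^{-2}$ in $L^2$. The tail of $g*\chi$ is negligible, as $|g*\chi|\lesssim M^2e^{-t}$. The term $\mu\beta$ contributes at most $\mu\Delta\|\beta'\|_2+\mu\|t\beta\|_2/t_N$, which is small enough by (14) and $\mu\le\pi M$.

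Consequently, on $I$ the second component of $Q\ell$ differs from $c^2\mu\beta$ by a function of expected $L^2$ norm $\lesssim M^{-2}$. Its expected $L^1$ norm is then $\lesssim\sqrt{r/M}$. By (13) and (15), for $S\ge S_0$ and some choice of signs,

$$
\int_I|(Q\ell)_2|\,dt\gtrsim S\sqrt r\,\log q. \tag{18}
$$

The admissible choice $u_1=0$, $u_2=\mathbf 1_I\operatorname{sign}(Q\ell)_2$ produces this error. On the other hand, ignoring the data gives an error of at most $\Delta\sum_j\sup_{(t_j,t_{j+1})}\lambda\le2$. This proves (12).

To obtain (3) for $N\ge D$, put $c_0=2^{-15S_0-3}$ and

$$
S=\max\big(S_0,\lfloor c_0\min(L,D)\rfloor\big),\qquad r=\lfloor c_0D/S\rfloor,\qquad q=\min(2^S,Sr).
$$

If $D<S_0/c_0$, the trivial bound $\Lambda\ge1$ suffices. Otherwise $r\ge1$, $m\le8Sr\le D$ and $rM^{15}\le c_0D\,2^{15S_0}e^L\le N$. Since $Sr\asymp D$ and $S\asymp\min(L,D)$, (12) gives the required bound. For $N<D$, use $\Lambda(D,N)\ge\Lambda(N,N)$.

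**Many small replicas.** Let $n\ge1$ and $m\ge4$ be given. Take $r=1$ and $q=S=\lfloor nm/60\rfloor$. Again, the case $S<S_0$ is trivial. Runs that are not needed below receive independent noises and output the integral of one component. For $n\le4$, the preceding construction fits into one run.

For $n\ge5$, set $J=\lfloor(n-1)/2\rfloor$. The argument for (18) also gives signs for which $\int_I|\rho|\gtrsim S\log S$. The function $P/\Pi_1$ is a product of $3S$ real, stable, proper factors of degree at most two. Since $J(\lfloor m/2\rfloor-1)\ge nm/20$, they can be grouped so that $T=T_J\cdots T_1$, where each $T_j$ needs at most $m-2$ states.

Take two-component noises $\eta^0,\dots,\eta^J$. Let $w_j$ be the first component of $\eta^j$ for even $j$, and the second for odd $j$. Use two kinds of runs:

- For $j=0,\dots,J$, a run driven by $\eta^j$ outputs the integral of the component other than $w_j$.
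- For $j=1,\dots,J$, a run of the form above is driven by $(\eta^{j-1}+\eta^j)/\sqrt2$. It has $T_j$ in place of $T$, and its two channels are exchanged if $j$ is even.

These outputs vanish at all times exactly when the other components vanish and $w_j=T_jw_{j-1}$. Drive the emulated run by $\eta^J$, and let it output $\langle\lambda,w_J\rangle$.

Multiply $T_1$ by $\varepsilon$ and $T_J$ by $1/\varepsilon$. As $\varepsilon\to0$, the map $w_0\mapsto(w_0,\dots,w_J)$ converges in norm to $w_0\mapsto(w_0,0,\dots,0,Tw_0)$. It is bounded below by $1$, so the projection onto its range converges too. For continuous observation, the $w_J$-component of the projected $\ell$ therefore tends to $\rho$ in $L^2$.

Fix a small $\varepsilon$, and take $\Delta=2^{-k}\pi$ and $t_N=k\pi$. As $k\to\infty$, the spaces $\mathcal N$ decrease to the kernel for continuous observation, so their projections converge strongly. Since $I$ is bounded, $\mathsf e\gtrsim S\log S$ and $\mathsf e_*\le2$ for large $k$.

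In all these examples $G$ is onto. For one run, $u_2$ is free. For many runs, the other components and then $w_1,\dots,w_J$ can be chosen in turn. At fixed $N$, both $Q\ell$ and the bound on $\mathsf e_*$ thus depend continuously on the matrices. A small perturbation makes every $A^\alpha$ Hurwitz and $C$ and $R$ invertible. This completes the proof of the theorem. $\square$

**Convergence uniformly in time.** The theorem transfers error bounds from any other method to the emulator. Let $x$ range over a cube in $\mathbb R^d$, with $A(x)$ and $H(x)$ smooth and $A(x)$ Hurwitz. Let the runs form a regular grid. Let $K$ come from a Matérn kernel whose reproducing kernel space is the Sobolev space $W^{s,2}$, for an integer $s>3d/2$. Suppose that the non-linearity is $Cu(x,t)$, with $u(\cdot,t)$ bounded in $W^{s,2}$ uniformly in $t$. Then, uniformly in $x^0$, $N$ and $\Delta\le1$, the emulation error is

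$$
\mathcal O\big(n^{3/2-s/d}\log(2n)\big).
$$

Indeed, the simulator's $\eta$ can be chosen as a bounded multiple of an admissible one. For any admissible $\eta$, kernel interpolation extends the values $u^\alpha(t)$ to a function of $x$ with $W^{s,2}$ norm $\mathcal O(|\eta(t)|)$. The $x$-derivatives of $H(x)e^{tA(x)}C$ decay exponentially, so the output is bounded in $W^{s,2}$ uniformly in time. Interpolating it across the runs gives $\mathsf e_*=\mathcal O(n^{1/2-s/d})$ [15], and (4) applies. No condition on the rank of $C$ is needed.

**Time-varying matrices.** In this case (5) still holds, and its order is sharp after a single change. Take $n=1$, $m=2$, $\Delta=1$, $C=1$ and the same noise in both replicas. Let $A=\operatorname{diag}(a,-\nu)$ during the first step, where $\int_0^1e^{2as}ds=N$, and $A=\operatorname{diag}(0,-\nu)$ afterwards. Store $\xi_1+N\sqrt{2\nu}\,\xi_2$ and emulate $\xi_1(t_1)$. Ignoring the data shows that $\mathsf e_*\le\sqrt N$.

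As $\nu\to\infty$, the covariance of the data tends to

$$
\Sigma_{ij}=N-1+\min(i,j)+N^2\delta_{ij},\qquad\|\Sigma\|\le3N^2 .
$$

The weights of the emulator tend to $N\Sigma^{-1}(1,\dots,1)^T$, whose sum is at least $1/3$. Choose $\eta_1=0$, and $\eta_2(t)=\sqrt{2\nu}\,e^{-\nu(t_{j+1}-t)}$ on each step. The true value is $0$, while every datum tends to $N$. Hence $\mathsf e/\mathsf e_*\ge\sqrt N/4$ for large $\nu$.

## 3 Hydrological Application

In this section, emulators with and without integrated noise are compared on a Nash cascade [12] of four reservoirs,

$$
\dot\xi_1=i_{\rm rain}(t)+u-\kappa\xi_1,\qquad
\dot\xi_j=\kappa(\xi_{j-1}-\xi_j)\quad(j=2,3,4),\qquad y=\kappa\xi_4 .
$$

The term $u$ collects the non-linear part of runoff generation. It acts on the first reservoir only, so $C=\operatorname{diag}(1,0,0,0)$. I take one stored run with rate $\kappa_1>0$, a different rate $\kappa_0>0$ for the emulated run, and $0<K^{01}<1$.

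The impulse response is $\kappa(\kappa t)^3e^{-\kappa t}/6$. It has integral $1$ and total variation $9e^{-3}\kappa<\kappa$, so $\mathsf e_*\le1+\kappa_0\Delta$. With *integrated noise*, (4) with $D=4$ gives

$$
\mathsf e\le200\,(1+\kappa_0\Delta) \tag{19}
$$

at every time point and for every $N$.

*Without integration*, noise with covariance $\Delta K^{\alpha\beta}CC^T$ is added at the end of each step. The sampled impulse response of replica $\alpha$ has the generating function

$$
\Phi_\alpha(z)=\frac{\kappa_\alpha^4\Delta^3}6\,\frac{\zeta(1+4\zeta+\zeta^2)}{(1-\zeta)^4},\qquad\zeta=e^{-\kappa_\alpha\Delta}z .
$$

The data $y_2,\dots,y_N$ determine all noise terms of the stored run that have reached its output. If $y_1=0$, the emulated values are therefore the coefficients of

$$
\bar y(z)=K^{01}\,\frac{\Phi_0(z)}{\Phi_1(z)}\,y(z).
$$

The cascade is controllable. Hence an admissible non-linearity acting only during the second step can leave the stored run with a small deviation in the fourth reservoir alone. Then $y(z)$ is a non-zero multiple of $z^2/(1-e^{-\kappa_1\Delta}z)$.

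Suppose that $\kappa_1\Delta<\log(2+\sqrt3)$. The only pole of $\bar y(z)$ in the closed unit disc is the simple zero $-(2-\sqrt3)e^{\kappa_1\Delta}$ of $\Phi_1$, which is not a zero of $\Phi_0$. It is a sampling zero of the kind studied in [3]. Thus, for some $c'>0$,

$$
|\bar y_N|\sim c'\big((2+\sqrt3)\,e^{-\kappa_1\Delta}\big)^N\qquad(N\to\infty), \tag{20}
$$

while the true deviation tends to zero.

The same contrast appears with the invertible matrix $C=\operatorname{diag}(1,\varepsilon,\varepsilon,\varepsilon)$. The bound (19) changes only by $\mathcal O(\varepsilon)$, uniformly in $N$. Without integration, the covariance of $(y_1/\varepsilon,y_2,\dots,y_N)$ has an invertible limit as $\varepsilon\to0$. At each fixed $N$, the emulated value therefore tends to the one in (20). So no analogue of (4) holds for that emulator.

## 4 Conclusions

I have determined the largest factor that a time-invariant mechanistic emulator can lose by treating a persistent non-linearity as white noise. For $nm\le D$ it is given by (3), and it saturates at order $D\log D$. This uniform guarantee holds for the integrated noise of [1] and fails when the noise is only added at the time points.

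The upper bound uses nothing but the recursion (6), and the proof is unchanged if $y_{j+1}$ also depends directly on $\eta_j$. It therefore applies to every time-invariant Kalman smoother with a known initial state, with measurement errors counted as part of $\eta$.

The main restriction is time invariance. It allows arbitrary rainfall in the forcing $b$, but excludes the rain-dependent matrix $A$ used for logSPM in [1], for which only (5) is proved here. Also, the extremal mechanisms and couplings were built for the purpose. For a given model, or a prescribed coupling such as the exponential one, the loss may be much smaller.
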